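# Universal Approximation with Arbitrary Layer Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal approximation theorems usually assume that copies of the nonlinearity may be placed side by side. Softmax, normalisation and sorting are different: each acts once, on a whole layer. We determine which nonlinearities of this kind give universal networks. Precisely, let $\sigma$ be a continuous, piecewise $C^1$ map from a connected open subset of $\mathbb R^k$ to $\mathbb R^l$, whose derivative has maximal rank $r\geq2$. Consider networks with $n$ inputs and $m$ outputs that alternate affine maps with a single copy of $\sigma$. Unless $\sigma$ is a projective map, these networks are dense in $L^p([0,1]^n;\mathbb R^m)$ when $r\geq\max\{n,m\}$, and in $C([0,1]^n;\mathbb R^m)$ when $r\geq n+m$. Projective maps are never universal. The $L^p$ condition is also necessary for every definable $\sigma$. For invertible $\sigma$ we further identify the uniform closure of the networks when $r>n$, and decide when they approximate every diffeomorphism.

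## 1 Introduction

Depth allows a network of fixed width to approximate any function. For the ReLU this takes the following form (Hanin and Sellke, 2017; Kim et al., 2024).

**Theorem 1.1.** *Let $K=[0,1]^n$ and $p\in[1,\infty)$. ReLU networks of arbitrary depth and width $N$ are dense in $C(K;\mathbb R^m)$ if $N\geq n+m$. They are dense in $L^p(K;\mathbb R^m)$ if and only if $N\geq\max\{n,m,2\}$.*

Similar results hold for many other activation functions. Their proofs use the fact that the activation acts on each neuron separately, so that some neurons can hold values while others compute.

Many nonlinearities in use do not act separately. Softmax, sparsemax, layer normalisation and sorting couple all the neurons of a layer. So does a frozen pretrained block, or a physical device used as a layer. Pushing one neuron into a nonlinear regime then disturbs the rest. This raises two questions. Which maps $\sigma$ give universal networks when they are the entire nonlinearity of every layer? And how large must such a map be?

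We answer both questions for piecewise $C^1$ maps. The only obstruction in kind is that $\sigma$ may be a ratio of affine functions. The relevant measure of size is the rank of its derivative, and the rank needed is no greater than the width in Theorem 1.1.

Section 2 reviews earlier work and Section 3 states the results. Section 4 proves them, with three arguments left to the appendices, and Section 5 concludes.

## 2 Existing work

Most positive results concern elementwise activations. Kidger and Lyons (2020) prove uniform density at width $n+m+2$ for continuous nonaffine activations with a continuous nonzero derivative at some point, and at width $n+m+1$ for the nonpolynomial ones. The minimum width in $L^p$ was found by Park et al. (2021) for the ReLU on $\mathbb R^n$. On the cube it was found by Cai (2023) for the leaky ReLU, by Kim et al. (2024) for the ReLU, and by Shin et al. (2025) for a broad class including the analytic activations. Hwang (2023) expresses the uniform minimum width of the leaky ReLU as a geometric quantity, at most $\max\{2n+1,m\}$, and treats other activations with at most two extra neurons.

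Vector-valued activations have been studied when parallel copies are allowed. Examples are GroupSort (Anil et al., 2019) and complex activations (Geuchen et al., 2023). Kratsios et al. (2026) show that a definable feedforward model is universal exactly when it has a nonaffine nonlinearity; their networks are not restricted to one copy per layer.

For a single copy, the closest results concern particular maps. Ganev et al. (2021) prove universality at bounded width for a discontinuous radial activation. Ni et al. (2024) show that layer normalisation alone can classify any finite sample, and Ni et al. (2026) study it next to an elementwise activation. We know of no published criterion for a general $\sigma$.

There are also negative results. Width below $\max\{n,m\}$ never suffices (Cai, 2023). In the uniform norm, width $n$ fails for the ReLU and for many other monotone activations (Hanin and Sellke, 2017; Johnson, 2019). For continuous monotone activations, Chu and Weinkove (2026) show that width $n+\min\{n,m\}$ is needed whenever $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^n$.

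Finally, Teshima et al. (2020) study the approximation of diffeomorphisms by invertible networks, using an infinite family of nonlinear coupling layers.

## 3 Summary of Results

Throughout, $K=[0,1]^n$, $p\in[1,\infty)$, and $\Omega\subseteq\mathbb R^k$ is nonempty, open and connected.

**Definition 3.1.** Let $\sigma\colon\Omega\to\mathbb R^l$ be continuous. A *network* is a map
$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ A_1\circ\sigma\circ A_0,\qquad L\geq1,$$
with every $A_i$ affine. It is defined at those inputs for which every argument of $\sigma$ lies in $\Omega$. Let $\mathcal N^\sigma_{n,m}$ be the class of networks from $\mathbb R^n$ to $\mathbb R^m$ that are defined on all of $K$.

**Definition 3.2.** A continuous map $\sigma$ is *piecewise $C^1$* if near each point there are finitely many $C^1$ maps $f_i$, called pieces, with $\sigma(x)\in\{f_i(x)\}$ for all $x$. Its *rank* $r$ is the largest rank of $D\sigma$ at a point near which $\sigma$ is $C^1$. It is *projective* if
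$$\sigma(x)=\frac{Mx+a}{c\cdot x+d},$$
with a denominator that does not vanish on $\Omega$.

Our main result is a classification.

**Theorem 3.3.** *Let $\sigma$ be piecewise $C^1$ of rank $r\geq2$.*

1. *If $\sigma$ is not projective, then $\mathcal N^\sigma_{n,m}$ is dense in $L^p(K;\mathbb R^m)$ whenever $r\geq\max\{n,m\}$, and dense in $C(K;\mathbb R^m)$ whenever $r\geq n+m$.*
2. *If $\sigma$ is projective, then $\mathcal N^\sigma_{n,m}$ is dense in neither space, for any $n$ and $m$.*

When $\Omega$ is dense in $\mathbb R^k$ the denominator must be constant, so "not projective" just means "not affine". The theorem therefore applies to each of the following maps, provided its rank is at least two.

| Nonlinearity, with $N$ outputs | Rank $r$ |
|---|---|
| Sorting, GroupSort, maxout, gated linear units, capsule squashing | $N$ |
| Softmax, sparsemax | $N-1$ |
| RMS normalisation, with / without a stabilising constant | $N$ / $N-1$ |
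| Layer normalisation, with / without a stabilising constant | $N-1$ / $N-2$ |
| Any nonaffine piecewise $C^1$ function, applied elementwise | $N$ |

By contrast, the normalisation $x\mapsto x/\sum_ix_i$ on the positive orthant is smooth and nonaffine, yet is not universal at any width. The last row improves the general uniform bound for piecewise $C^1$ elementwise activations to $n+m$, polynomials included. By the negative results of Section 2, $n+m$ cannot be lowered in general.

The proof separates two ways of being nonlinear. Call a point *regular* if $\sigma$ is $C^1$ near it and $D\sigma$ has rank $r$ there. A segment of regular points is *bent* if $\sigma$ has nowhere zero derivative along it and does not map it into a line. A point $q$ is a *crease* if the one-sided directional derivative $v\mapsto\sigma'(q;v)$ is not linear, but agrees on some open set with a linear map of rank at least $r$. Under the standing hypotheses of Theorem 3.3 we prove the following.

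**Proposition 4.4.** *If $\sigma$ has a bent segment, then both density statements hold.*

**Proposition 4.5.** *If $\sigma$ has a crease, then both density statements hold.*

**Proposition 4.8.** *If $\sigma$ has neither, then it is projective.*

Our next result shows that the rank condition in $L^p$ is exact. Here *definable* refers to an o-minimal expansion of the real field (van den Dries, 1998). This covers all maps built from arithmetic, comparisons, roots, exponentials and logarithms.

**Theorem 4.9.** *Let $\sigma$ be piecewise $C^1$ of rank $r\geq2$. Suppose that $\sigma$ is definable, or that $k=l=r$. Then $\mathcal N^\sigma_{n,m}$ is dense in $L^p(K;\mathbb R^m)$ if and only if $\sigma$ is not projective and $r\geq\max\{n,m\}$.*

For $C^1$ maps we can say more in the uniform norm. An *embedding* is an injective $C^1$ map with injective derivative. We call $\sigma$ *invertible* if $k=l$ and $\sigma$ is an embedding. Let $\mathcal E^r_{n,m}$ be the set of maps $A\circ e$, where $e\colon K\to\mathbb R^r$ is an embedding and $A\colon\mathbb R^r\to\mathbb R^m$ is affine.

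**Theorem 4.10.** *Let $\sigma$ be $C^1$, not projective, and of rank $r>n$. Then the uniform closure of $\mathcal N^\sigma_{n,m}$ contains that of $\mathcal E^r_{n,m}$, with equality if $\sigma$ is invertible. In particular $\mathcal N^\sigma_{n,m}$ is dense in $C(K;\mathbb R^m)$ if $r\geq\max\{2n+1,m\}$.*

So for $N>n$, networks of width $N$ using tanh, softplus or stabilised RMS normalisation approximate exactly the same functions as softmax networks of width $N+1$.

The final result concerns normalising flows built from one fixed nonlinear bijection.

**Theorem 4.11.** *Let $\sigma$ be invertible and $C^2$, with $k=l=n\geq2$. Then every embedding $K\to\mathbb R^n$ is a uniform limit of networks if and only if $\sigma$ is not projective and $\det D\sigma$ is not constant.*

**Remark 3.4.** These results are qualitative. We give no bounds on depth or on the size of the weights.

## 4 Universal approximation

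In this section $\sigma$ is piecewise $C^1$ of rank $r\geq2$.

### 4.1 Preliminaries

Call a continuous map *attainable* if it is a uniform limit of networks on every compact subset of its domain. Attainability is preserved by locally uniform limits, and by composing on either side with affine maps.

**Lemma 4.1.** *If $G_1$ is attainable, and $G_2$ is attainable on an open set containing the image of $G_1$, then $G_2\circ G_1$ is attainable. The identity of $\mathbb R^r$ is attainable.*

*Proof.* Given a compact set $X$, approximate $G_2$ on a compact neighbourhood of $G_1(X)$, where it is uniformly continuous. Then approximate $G_1$ on $X$. A composition of networks is a network, since adjacent affine maps merge.

At a regular point we may choose affine maps $A,B$ such that $f=B\circ\sigma\circ A$ maps a neighbourhood of $0\in\mathbb R^r$ into $\mathbb R^r$, with $f(0)=0$ and $Df(0)=I$. Then $f(\delta z)/\delta\to z$ locally uniformly as $\delta\to0$. ∎

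The second part is the vector form of the identity approximation that Kidger and Lyons (2020) use to turn neurons into registers. It linearises the whole layer, leaving nothing to compute with. We will recover a nonlinearity by shrinking different directions at different rates.

We need some standard facts about piecewise $C^1$ maps (Scholtes, 2012, Chapters 2 and 4).

- Call a piece $f_i$ *essential* at $q$ if $q$ lies in the closure of the interior of $\{\sigma=f_i\}$. The essential pieces suffice to describe $\sigma$ near $q$. The interiors of the sets $\{\sigma=f_i\}$ have dense union, so regular points exist. They form an open set.
- The map $\sigma$ is locally Lipschitz. As $\delta\downarrow0$, the quotient $(\sigma(q+\delta v)-\sigma(q))/\delta$ converges to $\sigma'(q;v)$, locally uniformly in $v$.
- For each $v$ we have $\sigma'(q;v)=Df_i(q)v$ for some piece with $f_i(q)=\sigma(q)$. The map $\sigma'(q;\cdot)$ is continuous, and is linear on each cell of a finite polyhedral subdivision.

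### 4.2 Shear Model

A *shear* of $\mathbb R^r$ is a map which, in some linear coordinates, adds to one coordinate a continuous function of the others. A single nonaffine example is enough to generate them all.

**Lemma 4.2.** *Let $\varphi\colon[0,1]\to\mathbb R^{r-1}$ be continuous and not affine. If $(x,y)\mapsto(x,y+\varphi(x))$ is attainable on $[0,1]\times\mathbb R^{r-1}$, then every shear of $\mathbb R^r$ is attainable.*

*Proof.* For $R\in(0,\infty]$, let $V_R$ consist of the continuous $u\colon(-R,R)\to\mathbb R$ for which $S_u(x,y)=(x,y+u(x)e_1)$ is attainable. Composition adds these functions, and conjugating by a scaling of $y$ multiplies them by a constant. So $V_R$ is a vector space. It is closed under locally uniform limits and contains the affine functions.

First we obtain the square. Let $R<\infty$, $\delta>0$ and $[a-\delta R,a+\delta R]\subseteq[0,1]$. Affine conjugation shows that $(x,y)\mapsto(x,y+T\varphi(a+\delta x))$ is attainable for every invertible matrix $T$, and hence by limits for every $T$. So $\psi(a+\delta x)\in V_R$, where $\psi$ is a nonaffine component of $\varphi$.

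A sufficiently narrow mollification $\tilde\psi$ of $\psi$ has $\tilde\psi''(a)\neq0$ at some interior point $a$. Taking limits of Riemann sums gives $\tilde\psi(a+\delta x)\in V_R$ for small $\delta$. Subtract the tangent line, divide by $\delta^2$, and let $\delta\to0$. This gives $x^2\in V_R$ for every finite $R$, so $x^2\in V_\infty$.

Next we raise the degree. Only two coordinates $(x,y)$ are involved. Suppose $x^d\in V_\infty$ with $d\geq2$. The map $H(x,y)=(x+y^2,y)$ is attainable by exchanging coordinates, and therefore so is
$$S_{-x^d}\circ H\circ S_{x^d}(x,y)=\Big(x+(y+x^d)^2,\;\;y+x^d-\big(x+(y+x^d)^2\big)^d\Big).$$
Substitute $(\varepsilon x,\varepsilon^{3d-1}y)$, and divide the outputs by $\varepsilon$ and $\varepsilon^{3d-1}$ respectively. As $\varepsilon\to0$ the result tends locally uniformly to $(x,\,y-d\,x^{3d-1})$. Hence $x^{3d-1}\in V_\infty$.

So $V_\infty$ contains monomials of arbitrarily large degree. Being closed and translation invariant, it contains their derivatives, and hence all polynomials. Every polynomial in $r-1$ variables is a linear combination of powers of linear forms. Linear conjugation and composition therefore give all polynomial shears, and limits give the rest. ∎

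**Proposition 4.3 (Shear Model).** *If every shear of $\mathbb R^r$ is attainable, then both density statements of Theorem 3.3 hold.*

*Proof.* Let $f\in C(K;\mathbb R^m)$, extended continuously to $\mathbb R^n$. If $r\geq n+m$, then $m$ shears send $(x,0,0)$ to $(x,f(x),0)$. This proves uniform density.

Now let $r\geq\max\{n,m\}$. We use a coding argument in the manner of Park et al. (2021). It is enough to approximate continuous $f$. Pad inputs and outputs with zeros so that they lie in $\mathbb R^r$.

Slightly shrink the cells of a fine product grid on $K$. This gives disjoint closed cubes $Q_j$, of total measure at least $1-\varepsilon$, and points $y_j\in\mathbb R^r$ with $|f-y_j|<\varepsilon$ on $Q_j$. We may take the second coordinates $y_{j,2}$ to be distinct. Starting from $z=x$, perform three steps.

1. Add to $z_1$ a continuous function of $z_2,\ldots,z_n$ which takes a different even integer value on each product of shrunken grid intervals. Skip this if $n=1$. The values of $z_1$ on the different $Q_j$ now form disjoint compact intervals $I_j$.
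2. Set $z_2,\ldots,z_r$ to zero by a linear map. For each $i\geq2$, add $u_i(z_1)$ to $z_i$, where $u_i=y_{j,i}$ on $I_j$.
3. Set $z_1$ to zero, and add $u_1(z_2)$ to it, where $u_1(y_{j,2})=y_{j,1}$.

The $u_i$ may be taken continuous and bounded by $\|f\|_\infty+\varepsilon$. The resulting attainable map equals $y_j$ on $Q_j$, and each of its coordinates obeys this bound everywhere. It tends to $f$ in $L^p$ as $\varepsilon\to0$. ∎

### 4.3 Key results

If $\sigma$ were $C^2$, a bent segment would give a quadratic shear upon scaling by $\delta$ along the segment and by $\delta^2$ across it. With only one derivative, we have to search for suitable scales. We choose them extremally, as in the rescaling lemma of Zalcman (1975).

**Proposition 4.4.** *If $\sigma$ has a bent segment, then every shear of $\mathbb R^r$ is attainable, and both density statements hold.*

*Proof.* The unit tangent of the image curve is continuous and not constant, so it is not locally constant. Hence there are a regular point $q$ and a direction $v_1$ such that $\gamma(t)=\sigma(q+tv_1)$ has $\gamma'(0)\neq0$ and maps no neighbourhood of $0$ into a line.

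*Normalisation.* Choose $v_2,\ldots,v_r$ so that the vectors $D\sigma(q)v_i$ are independent, and complete these to a basis of $\mathbb R^l$. Let $w_1,\ldots,w_l$ be the corresponding coordinates, centred at $\sigma(q)$. Some $w_j\circ\gamma$ with $j\geq2$ vanishes identically on no neighbourhood of $0$. If this happens only for $j>r$, replace $w_2$ by $w_2+w_j$. Put
$$f(z)=(w_1,\ldots,w_r)\Big(\sigma\big(q+\textstyle\sum_iz_iv_i\big)\Big).$$
Then $f$ is $C^1$ near $0\in\mathbb R\times\mathbb R^{r-1}$, with $f(0)=0$ and $Df(0)=I$. We may write
$$f(t,0)=\big(s(t),\,g(s(t))\big),$$
where $s$ and $g$ are $C^1$, $s'(0)=1$ and $g(0)=g'(0)=0$. By construction $g$ is affine on no neighbourhood of $0$.

*Choice of scales.* For a closed interval $J$, let $h(J)$ be the uniform distance on $J$ between $g$ and its affine interpolant at the endpoints. Since $g'$ is uniformly continuous near $0$, the ratio $h(J)/|J|$ tends to zero uniformly as $|J|\to0$. So for large $j$ it attains a positive maximum among the subintervals of $[-1/j,1/j]$.

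Let $J_j=[a_j,a_j+\delta_j]$ be a maximiser, with interpolant $\ell_j$ and $h_j=h(J_j)$. Then $h_j/\delta_j\to0$. Define
$$\varphi_j(x)=\frac{(g-\ell_j)(a_j+\delta_jx)}{h_j},\qquad x\in[0,1].$$
This has uniform norm one and vanishes at both endpoints. By maximality, on each subinterval $J\subseteq[0,1]$ it lies within $|J|$ of its affine interpolant.

So for every $i$, each $\varphi_j$ lies within $1/i$ of its piecewise affine interpolant on the grid of spacing $1/i$. Those interpolants lie in a bounded subset of a finite-dimensional space. Thus $\{\varphi_j\}$ is totally bounded, and along a subsequence $\varphi_j\to\varphi$ uniformly. The limit has norm one and vanishes at both endpoints, so it is not affine.

*The network.* Let $t_j$ be the affine function with $s(t_j(0))=a_j$ and $s(t_j(1))=a_j+\delta_j$. Put $x_j=(s(t_j(x))-a_j)/\delta_j\in[0,1]$. Continuity of $s'$ gives $x_j\to x$ uniformly. Continuity of $Df$ gives
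$$(u,w):=f\big(t_j(x),h_jy\big)=f\big(t_j(x),0\big)+(0,h_jy)+o(h_j),$$
uniformly for $x\in[0,1]$ and bounded $y$. The slopes of the $\ell_j$ are bounded, so
$$\Big(\frac{u-a_j}{\delta_j},\,\frac{w-\ell_j(u)}{h_j}\Big)=\big(x_j,\;y+\varphi_j(x_j)\big)+o(1)\;\longrightarrow\;\big(x,\;y+\varphi(x)\big).$$
The left side is a network with one layer. Apply Lemma 4.2 and Proposition 4.3. ∎

Piecewise affine maps such as sorting have no bent segments. Their nonlinearity is found where the pieces meet.

**Proposition 4.5.** *If $\sigma$ has a crease, then both density statements hold.*

*Proof.* Let $q$ be a crease. The piecewise linear map $\sigma'(q;\cdot)$ is attainable. On one cell it equals a linear map $M$ of rank at least $r$, and on another it does not. Following a generic segment between them, we find a facet with $M$ on one side and $M'\neq M$ on the other.

Continuity forces $M'-M$ to have rank one. Rescaling about an interior point of the facet shows that $z\mapsto Mz+a\,(\ell\cdot z)_+$ is attainable, for some $a,\ell\neq0$. Compose with generic linear maps from and to $\mathbb R^r$, and then invert the linear part. We obtain an attainable map of $\mathbb R^r$ of the form
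$$z\mapsto z+a\,(\ell\cdot z)_+,\qquad a,\ell\neq0.$$

If $\ell\cdot a=0$, this is affinely conjugate to $(x,y)\mapsto(x,\,y+(x-\tfrac12)_+e_1)$, and Lemma 4.2 and Proposition 4.3 apply.

Otherwise it is conjugate to $(x,y)\mapsto(\kappa_\alpha(x),y)$, where $\alpha=1+\ell\cdot a\neq1$ and
$$\kappa_\alpha(x)=x\ \text{ for }x\leq0,\qquad\kappa_\alpha(x)=\alpha x\ \text{ for }x\geq0.$$
We claim that $(x,y)\mapsto(\min\{x,0\},y)$ is attainable. If $0\leq\alpha<1$, the iterates of $\kappa_\alpha$ converge to $\min\{x,0\}$. The case $\alpha>1$ reduces to this, because $-\kappa_\alpha(-x)/\alpha=\kappa_{1/\alpha}(x)$.

If $\alpha<0$, we roll up the positive half of $[-R,R]$ by small folds. Let $\delta=R/J$ and $c_j=R-j\delta$. For $j=1,\ldots,J$ in turn, apply $x\mapsto c_j+\kappa_\alpha(x-c_j)$. By induction, after $j$ folds the points that started in $[-R,c_j]$ have not moved, and all the others lie in $[c_j-|\alpha|\delta,\,c_j]$. So the composition is within $|\alpha|\delta$ of $\min\{x,0\}$, which proves the claim.

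Applying the claim to each coordinate, with a change of sign, shows that the elementwise ReLU on $\mathbb R^r$ is attainable. So is every ReLU network of width $r$, and Theorem 1.1 applies. ∎

It remains to see that only projective maps avoid both cases. The next lemma is a local form of the fundamental theorem of projective geometry. We give a proof because $\sigma$ need not be injective.

**Lemma 4.6.** *If $\sigma$ has no bent segment, then it is projective near each regular point.*

*Proof.* Let $q$ be regular. Choose $v$ with $D\sigma(q)v\neq0$, and put $a=q-v$ and $b=q+v$. Take $v$ short enough that $[a,b]$ consists of regular points and $\sigma$ has nonzero derivative along it. The same then holds for $[a,x]$ and $[b,x]$, for all $x$ in a small ball $V$ about $q$. None of these segments is bent, so each is mapped injectively into a line.

Subtract a constant so that $\sigma(a)=0$. Then $\sigma(b)\neq0$. Write $M_a(x)=D\sigma(a)(x-a)$ and $M_b(x)=D\sigma(b)(x-b)$. On $V$ we have
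$$M_a(x)=\lambda(x)\sigma(x),\qquad\sigma(x)-\sigma(b)\ \text{ parallel to }\ M_b(x),$$
for a continuous, nowhere zero scalar function $\lambda$.

As $D\sigma(b)$ has rank at least two, there is an alternating bilinear form $\omega$ for which the affine function $L(x)=\omega(\sigma(b),M_b(x))$ is not constant. Then on $V$,
$$Q(x):=\omega\big(M_a(x),M_b(x)\big)=\lambda(x)\,\omega\big(\sigma(x),M_b(x)\big)=\lambda(x)L(x).$$

Now $L(q)=0$, since $D\sigma(b)v$ is parallel to $\sigma(b)$. So the polynomial $Q$, of degree at most two, vanishes on an open part of the hyperplane $\{L=0\}$. Hence $L$ divides $Q$, and $\lambda$ is affine. Thus $\sigma=M_a/\lambda$ is projective on $V$. ∎

To extend this across $\Omega$ we use the following lemma, which is proved in Appendix A.

**Lemma 4.7.** *Suppose that $\sigma$ has no crease. If some piece $f_i$ is essential at $q$ and $Df_i(q)$ has rank at least $r$, then $q$ is regular.*

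**Proposition 4.8.** *If $\sigma$ has no bent segment and no crease, then it is projective.*

*Proof.* By Lemma 4.6, near some regular point $\sigma$ equals $P(x)=(Mx+a)/\lambda(x)$, where $\lambda(x)=c\cdot x+d$. Wherever $\lambda\neq0$, the rank of $DP$ is one less than the rank of $\left(\begin{smallmatrix}M&a\\c^\top&d\end{smallmatrix}\right)$. It is therefore constant, and equal to $r$.

Let $U$ be the set of points of $\Omega\cap\{\lambda\neq0\}$ near which $\sigma=P$. It is open and nonempty. As $\Omega$ is connected, it suffices to show that every $q\in\Omega\cap\overline U$ belongs to $U$.

Suppose that $\lambda(q)=0$. On $U$ we have $\lambda\sigma=Mx+a$, and so $\lambda D\sigma=M-\sigma c^\top$. Since $\sigma$ is locally Lipschitz, letting $x\to q$ gives $Mq+a=0$ and $M=\sigma(q)c^\top$. Then $P$ is constant, contradicting $r\geq2$.

So $\lambda(q)\neq0$. Some piece $f_i$ agrees with both $\sigma$ and $P$ on open sets accumulating at $q$. It is essential at $q$, and $Df_i(q)=DP(q)$ has rank $r$. By Lemma 4.7 the point $q$ is regular. By Lemma 4.6, $\sigma$ is projective on a small ball about $q$. It agrees with $P$ on an open part of that ball, and hence on all of it by analyticity. Thus $q\in U$. ∎

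*Proof of Theorem 3.3.* Part 1 follows from Propositions 4.4, 4.5 and 4.8.

For part 2, projective maps compose by multiplying their matrices in homogeneous coordinates. So each output of a network in $\mathcal N^\sigma_{n,m}$ is a ratio of affine functions whose denominator does not vanish on $K$. It is therefore monotone on every segment in $K$. The function $|t-\frac12|$ is at positive distance from the monotone functions in $L^p([0,1])$. By Fubini's theorem, $|x_1-\frac12|\,e_1$ cannot be approximated in $L^p(K;\mathbb R^m)$, and so not uniformly either. ∎

### 4.4 Extensions to exact characterisations

We first show that the rank condition cannot be traded for a larger input or output dimension of $\sigma$.

**Theorem 4.9.** *Suppose that $\sigma$ is definable, or that $k=l=r$. Then $\mathcal N^\sigma_{n,m}$ is dense in $L^p(K;\mathbb R^m)$ if and only if $\sigma$ is not projective and $r\geq\max\{n,m\}$.*

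The proof is in Appendix B. The delicate case is $r<n\leq k$. The first layer then confuses whole curves of inputs, but we must rule out that almost all the mass on each curve sits near one point. We do so by flowing along the curves in the direction that does not decrease volume.

The last two results use compositions of shears to follow the flow of a vector field, by the method of Andersén (1990) and Andersén and Lempert (1992). Both are proved in Appendix C.

**Theorem 4.10.** *Let $\sigma$ be $C^1$, not projective, and of rank $r>n$. Then the uniform closure of $\mathcal N^\sigma_{n,m}$ contains that of $\mathcal E^r_{n,m}$, with equality if $\sigma$ is invertible. In particular $\mathcal N^\sigma_{n,m}$ is dense in $C(K;\mathbb R^m)$ if $r\geq\max\{2n+1,m\}$.*

**Theorem 4.11.** *Let $\sigma$ be invertible and $C^2$, with $k=l=n\geq2$. Then every embedding $K\to\mathbb R^n$ is a uniform limit of networks if and only if $\sigma$ is not projective and $\det D\sigma$ is not constant.*

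**Remark 4.12.** The two exceptions in Theorem 4.11 are familiar from the classification of transformation pseudogroups by Lie and Cartan. Our proofs do not use that classification. By Theorem 3.3, a constant Jacobian determinant is no obstruction in $L^p$.

## 5 Conclusion

Deep networks do not need their nonlinearity to act on separate neurons. One copy per layer of any piecewise $C^1$ map of sufficient rank is universal, unless the map is projective (Theorem 3.3). For definable maps of rank at least two, this gives a complete criterion in $L^p$ (Theorem 4.9). In the uniform norm, all invertible nonprojective maps of a given dimension $r>n$ have the same expressive power (Theorem 4.10).

We have not treated maps of rank one, discontinuous maps such as top-$k$ selection, or general Lipschitz maps. For noninvertible $\sigma$, the least rank needed in the uniform norm is bounded here but not determined.

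## Appendix A. Proof of Lemma 4.7

Describe $\sigma$ near $q$ by its essential pieces $f_1,\ldots,f_s$, where $M=Df_1(q)$ has rank at least $r$. We first show that $Df_i(q)=M$ for every $i$.

Let $G=\{i:Df_i(q)=M\}$, and suppose that some index lies outside $G$. Choose a basis $v_1,\ldots,v_k$ of $\mathbb R^k$ such that $Df_j(q)v_a\neq Mv_a$ for all $a$ and all $j\notin G$. Let $U$ be an open parallelepiped about $q$ with edges along this basis. Take it so small that $Df_i$ has rank at least $r$ on $U$ for $i\in G$, and that for each $v\in\{\pm v_1,\ldots,\pm v_k\}$ the sets
$$C_v=\{Df_i(x)v:i\in G,\ x\in U\},\qquad C_v'=\{Df_j(x)v:j\notin G,\ x\in U\}$$
are disjoint.

Call $x\in U$ *good* if $\sigma'(x;\cdot)=Df_i(x)$ for some $i\in G$. For any one of the directions $v$ above,
$$x\text{ is good}\iff\sigma'(x;v)\in C_v.\tag{1}$$
The forward implication is immediate. For the converse, continuity gives $\sigma'(x;w)\neq Df_j(x)w$ for all $j\notin G$ and all $w$ near $v$. So a neighbourhood of $v$ is covered by the finitely many closed sets $\{w:\sigma'(x;w)=Df_i(x)w\}$ with $i\in G$. One of these has interior. As $x$ is not a crease, $\sigma'(x;\cdot)$ is linear, and so equals that $Df_i(x)$.

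Now fix $x$ and $v$. If $f_i(x+tv)=\sigma(x+tv)$ for arbitrarily small $t>0$, then $Df_i(x)v=\sigma'(x;v)$. There are finitely many pieces. So for every sufficiently small $t>0$ there is an $i$ with
$$\sigma'(x+tv;v)=Df_i(x+tv)v\qquad\text{and}\qquad\sigma'(x;v)=Df_i(x)v.$$
By (1), both $x$ and $x+tv$ are good if $i\in G$, and neither is good otherwise.

Goodness is thus locally constant along every line parallel to an edge of $U$, and hence constant on $U$. But $U$ contains interior points of $\{\sigma=f_1\}$, which are good, and interior points of $\{\sigma=f_j\}$ with $j\notin G$, which are not. This contradiction shows that $Df_i(q)=M$ for all $i$.

Consequently every $Df_i$ has rank at least $r$ near $q$. The same argument then applies at each nearby point $x$, and shows that the pieces essential at $x$ share one derivative there. So $\sigma$ is differentiable at $x$, with that derivative. A piece that is essential at points arbitrarily close to $x$ is essential at $x$, so $D\sigma$ is continuous. Thus $\sigma$ is $C^1$ near $q$. The rank of $D\sigma(q)=M$ is at least $r$, and at most $r$ by definition. ∎

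## Appendix B. Proof of Theorem 4.9

By Theorem 3.3, we need only show that density fails when $r<\max\{n,m\}$.

**The case $k=l=r$.** This is the usual dimension argument (Cai, 2023). If $r<n$, every network is constant along some direction. Consider $|x-x_0|^2e_1$ on a ball in $K$ centred at $x_0$. It is at positive distance from the functions constant along a given direction, and by symmetry this distance does not depend on the direction.

If $r<m$, every network takes values in an affine hyperplane. Take a target which equals each vertex of a fixed $m$-simplex on a set of positive measure. Every hyperplane misses some vertex by a fixed distance, so this target cannot be approximated.

**The definable case.** We use $C^1$ cell decomposition with parameters, definable choice, and the basic properties of dimension (van den Dries, 1998). We also use the standard tube estimate (Yomdin and Comte, 2004):

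> For a definable family of subsets of $\mathbb R^d$, each of dimension less than $d$, there is a constant $C$ such that the $\varepsilon$-neighbourhood of each member meets $[0,1]^d$ in measure at most $C\varepsilon$.

The set $\sigma(\Omega)$ has dimension at most $r$. Indeed this holds for the image of the dense open set on which $\sigma$ is $C^1$, and taking closures preserves dimension.

Suppose that $r<m$. Let $f\colon K\to[0,1]^m$ be measurable and carry Lebesgue measure to Lebesgue measure. A network $F$ takes values in $A_L(\sigma(\Omega))$, and these sets form a definable family of dimension less than $m$. So $|F-f|\geq\varepsilon$ on a set of measure at least $1-C\varepsilon$. Taking $\varepsilon=1/(2C)$ shows that $f$ cannot be approximated.

Suppose that $r<n$. The possible first layers $u=\sigma\circ A_0$ form a definable family. Wherever $u$ is $C^1$ its derivative has rank less than $n$, so we may definably choose a unit vector field $X$ with $Du\,X=0$. Decompose $K$ into cells, uniformly in $A_0$, so that on each open cell:

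- $u$ and $X$ are $C^1$;
- $\operatorname{div}X$ has constant sign;
- some fixed coordinate of $X$ has absolute value at least $n^{-1/2}$.

The number of cells is bounded independently of $A_0$. So some open cell $V$ has measure at least $c$, for a constant $c>0$. Replacing $X$ by $-X$ if necessary, assume that $\operatorname{div}X\geq0$ on $V$.

Divide $K$ into cubes of side $\varepsilon$, and let $f$ take a different integer value on each. If the networks are dense, then some network $F$ has first output within less than $1/2$ of $f$ on a set $E$ of measure at least $1-\varepsilon$. Let $u,X,V$ belong to its first layer. Two points of $E$ with the same value of $u$ have the same output, so they lie in the same small cube and are within distance $\sqrt n\,\varepsilon$.

Put $\tau=2n\varepsilon$, and let $E'$ consist of the points of $E\cap V$ at distance more than $\tau$ from $\partial V$. The tube estimate gives $|E'|\geq c-C'\varepsilon$, with $C'$ independent of $A_0$.

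Let $\Phi$ be the time-$\tau$ flow of $X$. It is defined on $E'$, is injective, preserves $u$, and does not decrease volume. It moves each point by at least $2\sqrt n\,\varepsilon$. Therefore $\Phi(E')\subseteq K\setminus E$, and
$$c-C'\varepsilon\leq|E'|\leq|\Phi(E')|\leq\varepsilon.$$
This is false for small $\varepsilon$. ∎

## Appendix C. Proofs of Theorems 4.10 and 4.11

A $C^1$ map has no crease. So if $\sigma$ is $C^1$ and not projective, then every shear of $\mathbb R^r$ is attainable, by Propositions 4.8 and 4.4.

Let $\mathfrak g$ be the set of polynomial vector fields $X$ on $\mathbb R^r$ such that, on every ball, there are attainable maps of the form $z+\tau X(z)+o(\tau)$, uniformly as $\tau\to0$ from either side. Composing such maps shows that $\mathfrak g$ is a vector space.

**Lemma C.1.** *Suppose that every shear of $\mathbb R^r$ is attainable.*

1. *Every divergence-free polynomial field lies in $\mathfrak g$.*
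2. *Let $G$ be a smooth embedding of a convex open set $U\subseteq\mathbb R^r$ into $\mathbb R^r$. Then $G$ is attainable if $\det DG$ is constant, or if $\mathfrak g$ contains every polynomial field.*

*Proof.* By the Poincaré lemma, a divergence-free field on a domain diffeomorphic to a convex set has the form $\operatorname{div}\Psi$. Here $\Psi$ is a field of antisymmetric matrices and $(\operatorname{div}\Psi)_i=\sum_j\partial_j\Psi_{ij}$. The usual integral formula preserves smooth dependence on parameters, and on $\mathbb R^r$ it preserves polynomials.

A polynomial $\Psi$ is a sum of terms $(\ell\cdot z)^dW$ with $W$ antisymmetric. Such a term has divergence $Y=d\,(\ell\cdot z)^{d-1}W\ell$. Since $\ell\cdot W\ell=0$, the map $z+\tau Y(z)$ is a shear. This proves part 1.

For part 2, use affine maps to arrange that $0\in U$, $G(0)=0$ and $DG(0)=I$. The embeddings $G_t(z)=G(tz)/t$ form a smooth path from the identity to $G$. Its velocity is the field $X_t=(\partial_tG_t)\circ G_t^{-1}$ on $G_t(U)$. Fix a compact subset of $U$, and a smooth function $\chi$, compactly supported in $U$, which equals one near it.

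If $\mathfrak g$ contains every polynomial field, let $Y_t=(\chi\circ G_t^{-1})X_t$, and approximate it uniformly on a large ball by a polynomial in $(t,z)$.

If $\det DG$ is constant, then $\det DG_t=1$, so $X_t$ is divergence free and equals some $\operatorname{div}\Psi_t$. Let $Y_t=\operatorname{div}\big((\chi\circ G_t^{-1})\Psi_t\big)$, and approximate the matrix field in $C^1$ by an antisymmetric polynomial in $(t,z)$.

In both cases $Y_t$ is a globally Lipschitz field whose time-one map equals $G$ on the compact set. It is approximated by fields $\sum_jt^jZ_j$ with $Z_j\in\mathfrak g$. By Grönwall's inequality, the time-one maps of these fields approximate $G$. For each such field, the definition of $\mathfrak g$ supplies an attainable one-step scheme with local error $o(\tau)$. By the discrete Grönwall inequality this scheme converges uniformly to the flow. ∎

*Proof of Theorem 4.10.* Let $e\colon K\to\mathbb R^r$ be an embedding. After a small $C^1$ perturbation, it is a smooth embedding of a slightly larger cube. Its normal bundle is trivial, so it extends to a smooth embedding $E(x,y)$ of a thin box about $K\times\{0\}$ in $\mathbb R^n\times\mathbb R^{r-n}$, with $J=\det DE>0$.

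Let $\Theta$ replace the last coordinate $z_r$ by $\int_0^{z_r}J(z_1,\ldots,z_{r-1},s)\,ds$. It has Jacobian determinant $J$ and fixes $K\times\{0\}$. So on a thinner box, $E\circ\Theta^{-1}$ is an embedding with determinant one that extends $e$. By Lemma C.1 it is attainable. This proves the inclusion.

If $r\geq\max\{2n+1,m\}$, then embeddings are dense in $C(K;\mathbb R^r)$ by Whitney's theorem. Projecting onto $m$ coordinates gives density in $C(K;\mathbb R^m)$.

If $\sigma$ is invertible, perturb any network so that $A_0$ is injective and $A_1,\ldots,A_{L-1}$ are invertible. It then belongs to $\mathcal E^r_{n,m}$, which gives the reverse inclusion. ∎

*Proof of Theorem 4.11.* Suppose that $\sigma$ is not projective and that $\det D\sigma$ is not constant. Normalise $\sigma$ as in Lemma 4.1, at a point where $\det D\sigma$ has nonzero gradient. Then
$$f(\tau z)/\tau=z+\tau Q(z)+o(\tau)$$
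for a quadratic field $Q$, so $Q\in\mathfrak g$. Its divergence is the derivative of $\det Df$ at $0$, which is a nonzero linear form.

Let $v$ be an invertible affine map or a polynomial shear. Both $v$ and $v^{-1}$ are attainable. Conjugating by them shows that $(Dv)^{-1}(X\circ v)\in\mathfrak g$ whenever $X\in\mathfrak g$. As $\det Dv$ is constant, this field has divergence $(\operatorname{div}X)\circ v$.

So the divergences of members of $\mathfrak g$ include $z_1$ and $z_1+z_2^d$. They therefore include all powers of linear forms, and hence all polynomials. By part 1 of Lemma C.1, $\mathfrak g$ contains every polynomial field. By part 2, applied after smoothing, every embedding of $K$ is attainable.

Conversely, if $\sigma$ is projective, then networks and their uniform limits map segments into lines, and some embeddings do not.

Finally let $\det D\sigma$ be constant, and let networks $F_j$ converge uniformly to an embedding $e$. After perturbation each $F_j$ is injective, with $|\det DF_j|$ equal to a constant $c_j$. Let $B$ be a closed ball in the interior of $K$. For large $j$, the set $F_j(B)$ lies in any given neighbourhood of $e(B)$. By stability of the Brouwer degree, it also contains any given compact subset of the interior of $e(B)$. Hence $c_j|B|\to|e(B)|$ for every such $B$, and $|\det De|$ is constant. Not every embedding has this property. ∎
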